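\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\eps}{\varepsilon}

\title{When the $\ell_2$ Mechanism Beats the Gaussian Mechanism\\ in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly the privacy parameters $(\eps,\delta)$ at which the $\ell_2$ mechanism has lower mean squared error than the analytic Gaussian mechanism in every dimension $d$. They include all pairs with $\eps\ge3$ and all pairs with $\delta\le\eps/103$. The proof also gives a closed-form noise scale that is valid for every $d$ and, for fixed $\eps$ and $\delta\le1/4$, is within a factor $1+O(d^{-2})$ of the smallest valid scale.
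\end{abstract}

\section{Introduction}
A basic problem in differential privacy (DP)~\cite{DMNS06} is to release a statistic $T(X)\in\mathbb R^d$ of $\ell_2$ sensitivity $1$. The usual solution adds Gaussian noise with the least variance that gives $(\eps,\delta)$-DP. This is the analytic Gaussian mechanism~\cite{BW18}. The $\ell_2$ mechanism instead adds noise with density proportional to $\exp(-\|y\|_2/\sigma)$. It is a $K$-norm mechanism~\cite{HT10}, so it has a pure DP guarantee, which Gaussian noise lacks.

Joseph, Kulesza, and Yu~\cite{JKY25} gave a numerical procedure for certifying that a scale $\sigma$ makes the $\ell_2$ mechanism $(\eps,\delta)$-DP. At three privacy settings and over a finite range of dimensions, they observed lower error than that of the analytic Gaussian mechanism. In this paper, we replace the procedure by a formula and the observation by a necessary and sufficient condition.

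\subsection{Contributions}
Let $1/\mu$ be the standard deviation of the analytic Gaussian mechanism at $(\eps,\delta)$. It does not depend on $d$. The comparison is governed by the number
\[
Q=\frac{\eps^2}{\mu^2}+\frac{\mu^2}{4}.
\]
Let $R_d$ be the mean squared error of the analytic Gaussian mechanism divided by that of the optimally calibrated $\ell_2$ mechanism. Our main result (Theorem~\ref{thm:main}) is that, for all $\eps\ge0$ and $\delta\in(0,1)$,
\[
R_d>1\ \text{ for every } d\ge1\qquad\Longleftrightarrow\qquad Q\ge3 .
\]
The condition holds if $\eps\ge3$ or $\delta\le\eps/103$. When it fails, the Gaussian mechanism is strictly better in all sufficiently high dimensions. We also bound the size of the gap. For $\delta\le1/4$ and every $d$,
\begin{equation}\label{eq:intro}
1+\frac{Q-3}{2(d+1)}<R_d<1+\frac{Q}{d+1},
\end{equation}
and the lower bound is exact up to $O(d^{-2})$.

The lower bound comes from an explicit calibration (Theorem~\ref{thm:calibration}). For $\delta\le1/4$, the $\ell_2$ mechanism is $(\eps,\delta)$-DP with
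\begin{equation}\label{eq:sigma}
\sigma=\left[\left(d-\frac12\right)\mu^2+\frac{\eps^2}{2}+\frac{\mu^4}{8}\right]^{-1/2}.
\end{equation}
The same argument shows that every $\ell_2$ mechanism satisfies Gaussian DP with parameter $1/(\sigma\sqrt{d-1/2})$ (Corollary~\ref{cor:gdp}).

Our starting point is an exact formula for the privacy profile (Theorem~\ref{thm:exact}), which yields a recurrence from dimension $d$ to dimension $d+2$. We use the recurrence to show that, with the scales~\eqref{eq:sigma}, the profile increases along $d,d+2,d+4,\ldots$. Its limit is the Gaussian profile, which is therefore an upper bound in each finite dimension.

\subsection{Related Work}
The closest work is~\cite{JKY25}. It identifies the region of high privacy loss as the inside of one sheet of a hyperboloid, and bounds the mass of this region by Riemann sums over spherical caps. We use the same region, but integrate over its boundary.

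Wei, Bienstock, and Polychroniadou~\cite{WBP26} study a family of spherical distributions that contains the $\ell_2$ mechanism. They write its privacy profile as a radial integral, evaluate the integral with certified error, and give a numerical accountant for composition. They find members of the family that improve on both mechanisms in some low-dimensional settings. They also prove, without a convergence rate, that Gaussian noise is asymptotically optimal among additive noise for small $\delta$ as $d\to\infty$. Earlier, Dong, Su, and Zhang~\cite{DSZ21} proved Gaussian limits for the privacy of a class of log-concave distributions. These limit theorems leave the sign of $R_d-1$ open, and numerical evaluation decides it for only one triple $(\eps,\delta,d)$ at a time.

Some of our tools have precedents. Balle and Wang~\cite{BW18} differentiate the Gaussian profile to show that it is monotone in the shift. Stepping by two degrees of freedom is a classical device for $\chi^2$ and Student distributions. The inequalities in Lemma~\ref{lem:Y} are known bounds on ratios of Bessel functions; see Segura~\cite{S11}.

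\subsection{Organization}
Section~\ref{sec:prelims} collects background. Section~\ref{sec:l2} derives the privacy profile and the calibration. Section~\ref{sec:error} proves the error comparison, and Section~\ref{sec:discussion} lists open questions. The longer calculations are in the Appendix.

\section{Preliminaries}\label{sec:prelims}
Throughout, $\eps\ge0$, $\delta\in(0,1)$, $d\ge1$, and $n=d+1$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\begin{definition}\label{def:dp}
A mechanism with output densities $f_X$ is \emph{$(\eps,\delta)$-DP} if $\int(f_X-e^\eps f_{X'})_+\le\delta$ for all neighboring databases $X,X'$. When we call an additive noise mechanism $(\eps,\delta)$-DP, we mean that this holds for every statistic of $\ell_2$ sensitivity at most $1$.
\end{definition}

\begin{lemma}[\cite{BW18}]\label{lem:gauss}
The Gaussian mechanism with standard deviation $1/m$ is $(\eps,\delta)$-DP if and only if
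\[
\delta_G(m):=\Phi\left(\frac m2-\frac\eps m\right)-e^\eps\,\Phi\left(-\frac m2-\frac\eps m\right)\le\delta .
\]
\end{lemma}

The function $\delta_G$ increases from $0$ to $1$, with derivative
\begin{equation}\label{eq:G}
\delta_G'(m)=e^{\eps/2}\phi(m/2)\,e^{-\eps^2/(2m^2)}.
\end{equation}

\begin{definition}\label{def:params}
Let $\mu$ solve $\delta_G(\mu)=\delta$. Define
\[
t=\frac{\eps^2}{\mu^2},\qquad s_0=\frac{\mu^2}4,\qquad s=\min\{s_0,\max\{3,t-1\}\},\qquad Q=t+s_0,\qquad \widetilde Q=t+s .
\]
\end{definition}

The truncation in $s$ matters only for large $\delta$. Proofs of the remaining lemmas in this section are in Appendix~\ref{app:prelims}.

\begin{lemma}\label{lem:params}
If $\delta\le1/4$, then $\widetilde Q=Q$. If $Q\ge3$, then $\widetilde Q\ge3$. If $\eps\ge3$ or $\delta\le\eps/103$, then $Q\ge3$.
\end{lemma}

Let $f(y)=C_de^{-\|y\|_2}$ be the noise density of the $\ell_2$ mechanism with $\sigma=1$, and let $p_d$ be the density of one coordinate. We need the following standard facts, in which $K_\nu$ is the modified Bessel function of the second kind.

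\begin{lemma}\label{lem:marginal}
If $W\sim\chi^2_n$ and $Z\sim N(0,I_d)$ are independent, then $\sqrt W Z$ has density $f$. For $x>0$,
\[
p_d(x)=\frac{(x/2)^{d/2}K_{d/2}(x)}{\sqrt\pi\,\Gamma(n/2)},\qquad n\,p_{d+2}=d\,p_d-xp_d',\qquad n\,p_{d+2}'=-xp_d .
\]
\end{lemma}

\begin{lemma}\label{lem:Y}
For $x>0$, the quantity $Y=-xp_d'(x)/p_d(x)$ satisfies $0<Y\le x$ and
\[
Y(Y+d-2)\le x^2\le Y(Y+d-1).
\]
\end{lemma}

\section{\texorpdfstring{$\ell_2$}{L2} Mechanism}\label{sec:l2}
We first compute the privacy profile (Section~\ref{sec:privacy}). We then compare it with the Gaussian profile to choose $\sigma$ (Section~\ref{sec:calibration}).

\subsection{Privacy Analysis}\label{sec:privacy}
For $a\ge0$, define
\[
\delta_d(a)=\int_{\mathbb R^d}\big(f(y)-e^\eps f(y-ae_1)\big)_+\,dy .
\]

\begin{theorem}\label{thm:exact}
The $\ell_2$ mechanism with scale $\sigma$ is $(\eps,\delta)$-DP if and only if $\delta_d(1/\sigma)\le\delta$. We have $\delta_d(a)=0$ for $a\le\eps$, and for $a>\eps$,
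\[
\delta_d(a)=e^{\eps/2}\int_\eps^a p_d(x/2)\left(1-\frac{\eps^2}{x^2}\right)^{(d-1)/2}dx .
\]
\end{theorem}
\begin{proof}
The integrand defining $\delta_d(a)$ is positive exactly where $L(y)=\|y-ae_1\|_2-\|y\|_2$ exceeds $\eps$. Since $L\le a$, this settles the case $a\le\eps$.

Let $a>\eps$ and write $y=(y_1,z)$ with $z\in\mathbb R^{d-1}$. (For $d=1$, integration over $z$ means evaluation at $z=0$.) For fixed $z$, the function $L$ decreases in $y_1$ from $a$ to $-a$, strictly wherever $|L|<a$. Put
\[
k=\sqrt{1+\frac{4\|z\|_2^2}{a^2-\eps^2}},\qquad \xi(z)=\frac{a-\eps k}2 .
\]
Expanding squares gives $\|(\xi(z),z)\|_2=(ak-\eps)/2$ and $\|(\xi(z)-a,z)\|_2=(ak+\eps)/2$. Thus $L(y)>\eps$ if and only if $y_1<\xi(z)$, and $\{L=\eps\}$ is a null set.

Since $|\partial_1f|\le f$, dominated convergence shows that $\delta_d$ is continuous and allows us to differentiate under the integral:
\[
\delta_d'(a)=e^\eps\int\!\!\int_{-\infty}^{\xi(z)}\partial_1f(y_1-a,z)\,dy_1\,dz
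=e^\eps\int f(\xi(z)-a,z)\,dz=e^{\eps/2}\int C_de^{-ak/2}\,dz .
\]
Now $ak/2$ is the norm of the vector $\big(a/2,\ z/\sqrt{1-\eps^2/a^2}\big)$. Rescaling $z$ therefore gives
\begin{equation}\label{eq:derivative}
\delta_d'(a)=e^{\eps/2}p_d(a/2)\,(1-\eps^2/a^2)^{(d-1)/2},
\end{equation}
which proves the formula. Finally, if $\|T(X)-T(X')\|_2=\Delta$, then the integral in Definition~\ref{def:dp} equals $\delta_d(\Delta/\sigma)$ by rotation and scaling. Over $\Delta\le1$, this is largest at $\Delta=1$.
\end{proof}

The profiles in dimensions $d$ and $d+2$ are related as follows.

\begin{lemma}\label{lem:recurrence}
For $a>\eps$, we have $\displaystyle \delta_{d+2}(a)=\delta_d(a)-\frac{a^2-\eps^2}{na}\,\delta_d'(a)$.
\end{lemma}
\begin{proof}
Let $\chi=1-\eps^2/a^2$. By~\eqref{eq:derivative}, the subtracted term is $B(a)=e^{\eps/2}\frac an p_d(a/2)\chi^{n/2}$. Lemma~\ref{lem:marginal} shows that $\frac an p_d(a/2)$ has derivative $p_d-p_{d+2}$, where both densities are evaluated at $a/2$. Since $\chi'=2(1-\chi)/a$,
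\[
B'(a)=e^{\eps/2}\left[(p_d-p_{d+2})\chi^{n/2}+p_d\,\chi^{n/2-1}(1-\chi)\right]=\delta_d'(a)-\delta_{d+2}'(a).
\]
All of $B$, $\delta_d$, and $\delta_{d+2}$ tend to $0$ as $a\downarrow\eps$.
\end{proof}

In particular, the profile is an elementary function in every odd dimension. For $a>\eps$,
\[
\delta_1(a)=1-e^{(\eps-a)/2},\qquad \delta_3(a)=1-e^{(\eps-a)/2}\left(1+\frac{a^2-\eps^2}{4a}\right).
\]
For large $d$, the derivative~\eqref{eq:derivative} is close to a rescaling of~\eqref{eq:G}. The next lemma makes this precise and is proved in Appendix~\ref{app:privacy}.

\begin{lemma}\label{lem:limit}
Fix $\eps$. As $d\to\infty$, uniformly for $m$ in compact subsets of $(0,\infty)$,
\[
\delta_d(m\sqrt n)=\delta_G(m)+\frac{m\,\delta_G'(m)}{4n}\left(3-\frac{\eps^2}{m^2}-\frac{m^2}4\right)+O(n^{-2}).
\]
\end{lemma}

\subsection{Calibration}\label{sec:calibration}
For any fixed $d$ and $N>0$, Lemma~\ref{lem:limit} gives
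\begin{equation}\label{eq:chain}
\lim_{j\to\infty}\delta_{d+2j}\big(\mu\sqrt{N+2j}\big)=\delta_G(\mu)=\delta .
\end{equation}
We will choose $N$ so that this sequence is monotone. The direction of each step is the sign of an integral over $[0,2]$.

\begin{definition}\label{def:J}
Let $N>t$. For $r\in[0,2]$, write $u=N+r$ and $v=u-t$. For a continuous function $\gamma$ on $[0,2]$, define
\[
h_\gamma(r)=v^{(d-1)/2}\exp\left(-\frac12\int_0^r\gamma\right),\qquad
J(\gamma)=\frac n2\int_0^2h_\gamma(r)\,dr-v(2)h_\gamma(2).
\]
Let $\gamma_*=(d+Y)/u$, where $Y$ is the quantity in Lemma~\ref{lem:Y} at $x=\sqrt{s_0u}$.
\end{definition}

\begin{lemma}\label{lem:step}
Let $N>t$. Then $\delta_{d+2}(\mu\sqrt{N+2})-\delta_d(\mu\sqrt N)$ has the same sign as $J(\gamma_*)$. Moreover, if $\gamma\le\gamma_*$ and $J(\gamma)>0$, then $J(\gamma_*)>0$.
\end{lemma}
\begin{proof}
Let $F(r)=\delta_d(\mu\sqrt u)$. By~\eqref{eq:derivative}, $F'$ is a positive constant times $v^{(d-1)/2}u^{-d/2}p_d(\sqrt{s_0u})$, and hence a positive constant times $h_{\gamma_*}$. Lemma~\ref{lem:recurrence} gives $\delta_{d+2}(\mu\sqrt u)=F(r)-\frac{2v}nF'(r)$. The difference in the statement is thus $\int_0^2F'-\frac2nv(2)F'(2)$, a positive multiple of $J(\gamma_*)$. For the second assertion, $h_\gamma(r)/h_\gamma(2)$ is nondecreasing in $\gamma$, and therefore so is $J(\gamma)/h_\gamma(2)$.
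\end{proof}

\subsubsection{Profile Upper Bound}
Lemma~\ref{lem:limit} suggests that the largest admissible $N$ is about $n+(Q-3)/2$ for large $d$. We now show that this value, with $\widetilde Q$ in place of $Q$, is admissible for all $d$.

\begin{lemma}\label{lem:upper}
If $N=n+(\widetilde Q-3)/2$, then $\delta_d(\mu\sqrt N)<\delta$.
\end{lemma}
\begin{proof}
If $N\le t$, then $\mu\sqrt N\le\eps$ and the profile is $0$. Suppose $N>t$. Replacing $d$ by $d+2$ replaces $N$ by $N+2$. It therefore suffices to prove $J(\gamma_*)>0$ for every such $d$, because the sequence in~\eqref{eq:chain} then increases strictly to $\delta$.

Put $b=(t-s+3)/2$, so that
\[
v=n-b+r,\qquad u=s+(n+b-3)+r,\qquad b<n .
\]
Lemma~\ref{lem:Y} gives $Y(Y+d-1)\ge s_0u\ge su$. By the AM--GM inequality, $uY+s(Y+d-1)\ge2su$. This rearranges to
\begin{equation}\label{eq:eta}
Y\ge\frac{s(2u-d+1)}{u+s}=s+\eta,\qquad\text{where }\ \eta=\frac{s(r+b-1)}{u+s}.
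\end{equation}
There are two cases. Each reduces to an inequality between elementary functions, proved in Appendix~\ref{app:upper}.

\underline{Case 1}: $b\ge2$. Let $N_0=n+b-3\ge d$. Since $\eta\ge0$,
\[
\gamma_*\ge\frac{d+s}{N_0+r+s}\ge\frac{d}{N_0+r}.
\]
\begin{claim}\label{claim:large}
If $2\le b<n$, then $J\big(d/(N_0+r)\big)>0$.
\end{claim}

\underline{Case 2}: $b<2$. Then $s>t-1$, so the definition of $s$ forces $0<s\le3$, and hence $b\ge0$. By~\eqref{eq:eta}, $\gamma_*\ge(d+s+\eta)/u$.
\begin{claim}\label{claim:small}
If $0\le b<2$ and $0<s\le3$, then $J\big((d+s+\eta)/u\big)>0$.
\end{claim}

In both cases, Lemma~\ref{lem:step} gives $J(\gamma_*)>0$.
\end{proof}

\subsubsection{Profile Lower Bound}
A larger choice of $N$ reverses the monotonicity.

\begin{lemma}\label{lem:lower}
If $N=n+Q$, then $\delta_d(\mu\sqrt N)>\delta$.
\end{lemma}
\begin{proof}
Here $N>t$. By~\eqref{eq:chain} and Lemma~\ref{lem:step}, it suffices to prove $J(\gamma_*)<0$ for every $d$. Since $u\ge n+s_0\ge2+s_0$, Lemma~\ref{lem:Y} gives
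\[
Y\le\sqrt{s_0u}\le\frac{s_0+u}2\le u-1,\qquad
nY=Y(Y+d-2)+3Y-Y^2\le s_0u+\frac94 .
\]
Also $(n+9/4)/u\le17/8$. Therefore $(1+Y)/u\le k:=\min\{1,(s_0+17/8)/n\}$.

The function $h=h_{\gamma_*}$ is proportional to $(v/u)^{(d-1)/2}\cdot u^{-1/2}p_d(\sqrt{s_0u})$. The first factor is nondecreasing. The second has logarithmic derivative $-(1+Y)/(2u)\ge-k/2$. Thus $h(r)\le h(2)e^{k(2-r)/2}$, and
\[
\frac{1}{2h(2)}\int_0^2h\le\frac{e^k-1}k\le1+\frac{3k}4<1+\frac{s_0+2}n=\frac{v(2)}n .
\]
The second inequality uses convexity of $(e^k-1)/k$ on $[0,1]$ and $e-2<3/4$.
\end{proof}

\subsubsection{Overall Calibration}
To choose $\sigma$, it is now enough to calibrate a scalar Gaussian mechanism and evaluate one expression.

\begin{theorem}\label{thm:calibration}
For all $\eps\ge0$, $\delta\in(0,1)$, and $d\ge1$, the $\ell_2$ mechanism with
\[
\sigma=\frac1{\mu\sqrt{d+(\widetilde Q-1)/2}}
\]
is $(\eps,\delta)$-DP. For $\delta\le1/4$, this is the scale~\eqref{eq:sigma}. No scale $\sigma\le1/(\mu\sqrt{d+1+Q})$ gives $(\eps,\delta)$-DP.
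\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:exact} with Lemmas~\ref{lem:upper}, \ref{lem:params}, and~\ref{lem:lower}.
\end{proof}

A mechanism satisfies $m$-Gaussian DP if and only if it is $(\eps,\delta_G(m))$-DP for every $\eps\ge0$, where $\delta_G(m)$ is evaluated at that $\eps$~\cite{DRS22}.

\begin{corollary}\label{cor:gdp}
The $\ell_2$ mechanism with scale $\sigma$ satisfies $m$-Gaussian DP with $m=1/(\sigma\sqrt{d-1/2})$.
\end{corollary}
\begin{proof}
For each $\eps$, apply Theorem~\ref{thm:calibration} with $\delta=\delta_G(m)$, so that $\mu=m$. Since $\widetilde Q\ge0$, the given $\sigma$ is at least the scale in that theorem.
\end{proof}

\section{Error}\label{sec:error}
By Lemma~\ref{lem:marginal}, the $\ell_2$ mechanism has mean squared error $dn\sigma^2$, as also computed in~\cite{JKY25}. The analytic Gaussian mechanism has error $d/\mu^2$. The function $\delta_d$ increases strictly and continuously from $0$ to $1$ on $[\eps,\infty)$. Hence the smallest valid scale is $1/a_d$, where $\delta_d(a_d)=\delta$, and the ratio of the Gaussian error to the $\ell_2$ error is
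\[
R_d=\frac{a_d^2}{n\mu^2}.
\]

\begin{theorem}\label{thm:main}
Let $\eps\ge0$ and $\delta\in(0,1)$.
\begin{enumerate}
\item For every $d\ge1$,
\[
1+\frac{\widetilde Q-3}{2(d+1)}<R_d<1+\frac{Q}{d+1}.
\]
Here $\widetilde Q=Q$ whenever $\delta\le1/4$.
\item As $d\to\infty$, we have $\displaystyle R_d=1+\frac{Q-3}{2(d+1)}+O_{\eps,\delta}(d^{-2})$.
\item If $Q\ge3$, then $R_d>1$ for every $d\ge1$. This holds in particular if $\eps\ge3$ or $\delta\le\eps/103$. If $Q<3$, then $R_d<1$ for all sufficiently large $d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:upper} and~\ref{lem:lower} give $n+(\widetilde Q-3)/2<a_d^2/\mu^2<n+Q$. Together with Lemma~\ref{lem:params}, this is the first part.

For the second part, let $m_d=a_d/\sqrt n$. The first part shows that $m_d=\mu+O(1/n)$. Substitute Lemma~\ref{lem:limit} into $\delta_d(m_d\sqrt n)=\delta_G(\mu)$ and expand around $\mu$:
\[
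\delta_G'(\mu)\left(m_d-\mu+\frac{\mu(3-Q)}{4n}\right)=O(n^{-2}).
\]
Since $\delta_G'(\mu)>0$ and $R_d=(m_d/\mu)^2$, the expansion follows.

For the third part, if $Q\ge3$, then $\widetilde Q\ge3$ by Lemma~\ref{lem:params}, and the first part gives $R_d>1$. The same lemma supplies the two sufficient conditions. If $Q<3$, apply the second part.
\end{proof}

For $\delta\le1/4$, the second part shows that~\eqref{eq:sigma} is the smallest valid scale up to a factor $1+O(d^{-2})$. The upper bound in~\eqref{eq:intro} is tight in a different limit. If $d$ and $\eps>0$ are fixed and $\delta\to0$, then $a_d\to\eps$ and $\mu\to0$, so $R_d\sim Q/(d+1)$.

All three settings in the error experiments of~\cite{JKY25}, namely $(1,10^{-5})$, $(0.1,10^{-7})$, and $(10,10^{-3})$, satisfy $\delta\le\eps/103$. The advantage observed there thus persists in every dimension. At $(1,10^{-5})$, we have $1/\mu\approx3.73$ and $Q\approx13.9$. At $d=100$, the scale~\eqref{eq:sigma} then reduces error by about $5\%$, which agrees with the value reported in~\cite{JKY25}. On the other side of the threshold, $\eps=\mu=0.1$ gives $\delta\approx0.009$ and $Q=1.0025$, so the Gaussian mechanism eventually wins.

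\section{Discussion}\label{sec:discussion}
We close with the limits of these results and the questions that they leave.

\textbf{Error.} When $Q<3$, Theorem~\ref{thm:exact} can be used to compare the mechanisms in a given dimension, but we have no closed form for the dimensions in which the $\ell_2$ mechanism still wins. We also do not claim that it is the best noise distribution; the numerical examples in~\cite{WBP26} indicate that it is not. The other baseline in~\cite{JKY25} is Laplace noise calibrated to $\ell_1$ sensitivity $\sqrt d$, whose disadvantage is already visible under pure DP. We have not treated Laplace noise calibrated directly to $\ell_2$ sensitivity.

\textbf{Composition.} The authors of~\cite{JKY25} point out that converting the pure DP guarantee gives loose bounds for notions such as Gaussian DP. By Corollary~\ref{cor:gdp}, the $\ell_2$ mechanism can replace the Gaussian mechanism in any analysis that uses only Gaussian DP. This multiplies the error by at most $(d+1)/(d-1/2)$ and adds a pure DP guarantee for each release. It remains open to find the exact analogue of the condition $Q\ge3$ for $k$ composed releases.

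\begin{thebibliography}{99}
\bibitem{BW18} B.~Balle and Y.-X.~Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{ICML}, 2018.
\bibitem{DRS22} J.~Dong, A.~Roth, and W.~J.~Su. Gaussian differential privacy. \emph{Journal of the Royal Statistical Society, Series B}, 2022.
\bibitem{DSZ21} J.~Dong, W.~J.~Su, and L.~Zhang. A central limit theorem for differentially private query answering. In \emph{NeurIPS}, 2021. arXiv:2103.08721.
\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{JKY25} M.~Joseph, A.~Kulesza, and A.~Yu. Approximate differential privacy of the $\ell_2$ mechanism. In \emph{ICML}, 2025. arXiv:2502.15929.
\bibitem{DLMF} NIST Digital Library of Mathematical Functions, Sections 10.29 and 10.32.
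\bibitem{P73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 1973.
\bibitem{S11} J.~Segura. Bounds for ratios of modified Bessel functions and associated Tur\'an-type inequalities. \emph{Journal of Mathematical Analysis and Applications}, 2011.
\bibitem{WBP26} Y.~Wei, A.~Bienstock, and A.~Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. In \emph{ICML}, 2026. arXiv:2606.08681.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Omitted Proofs From Preliminaries}\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:params}]
Suppose $\widetilde Q\ne Q$. Then $s_0>3$ and $t<s_0+1$. Put $c=\sqrt{s_0}$ and $\tau=\sqrt{s_0+1}$, so that $\mu=2c$, $\eps<2c\tau$, and $\tau-c=1/(\tau+c)$. The Gaussian profile is nonincreasing in $\eps$, and $\Phi(-x)\le\phi(x)/x$ for $x>0$. Hence
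\[
\delta\ge\Phi(c-\tau)-e^{2c\tau}\Phi(-c-\tau)
\ge\frac12-\phi(0)(\tau-c)-\frac{\phi(\tau-c)}{\tau+c}
\ge\frac12-\frac{2\phi(0)}{2+\sqrt3}>\frac14 .
\]
This proves the first assertion. The second follows from $\widetilde Q\ge t+\min\{s_0,3\}$.

For the third, suppose $Q<3$. By AM--GM, $\eps\le Q<3$. Also $\mu>\eps/\sqrt3$. For $m\le\eps/\sqrt3$ we have $m^2/8\le\eps/2$, so~\eqref{eq:G} gives $\delta_G'(m)\ge\phi(\eps/m)$. Therefore
\[
\delta>\int_0^{\eps/\sqrt3}\phi(\eps/m)\,dm=\eps\left(\frac{\phi(\sqrt3)}{\sqrt3}-\Phi(-\sqrt3)\right)\ge\frac\eps{103},
\]
because the constant in parentheses is $0.00976\ldots$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
Write $k_\nu(x)=x^\nu K_\nu(x)$. The standard integral representation and recurrences~\cite{DLMF} are
\[
2k_\nu(x)=\int_0^\infty w^{\nu-1}e^{-x^2/(2w)-w/2}\,dw,\qquad k_{\nu+1}=2\nu k_\nu-xk_\nu',\qquad k_{\nu+1}'=-xk_\nu .
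\]
Conditioning on $W$ shows that the density of $\sqrt WZ$ is proportional to $k_{1/2}(\|y\|_2)=\sqrt{\pi/2}\,e^{-\|y\|_2}$. It also shows that one coordinate has density $c_dk_{d/2}$, where $c_d=2^{-d/2}/(\sqrt\pi\,\Gamma(n/2))$. The two identities follow from the recurrences and $c_{d+2}=c_d/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Y}]
We have $Y>0$ because $p_d$ is a mixture of centered Gaussians, and $Y\le x$ because $|\partial_1f|\le f$. Eliminating $p_{d+2}$ from Lemma~\ref{lem:marginal} gives $xp_d''=xp_d+(d-1)p_d'$, and hence
\[
xY'=Y^2+dY-x^2 .
\]
Marginals of log-concave densities are log-concave~\cite{P73}, so $Y/x$ is nondecreasing. The function $z\mapsto p_d(\sqrt z)$ is a mixture of exponentials and thus log-convex, so $Y/x^2$ is nonincreasing. Together these give $Y\le xY'\le2Y$. Substituting the displayed identity proves both bounds.
\end{proof}

\subsection{Omitted Proofs From Privacy Analysis}\label{app:privacy}

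\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Take $n\ge4$. We use two expansions, uniform over $y\in\mathbb R$ and $\beta\ge0$ respectively:
\begin{align}
\sqrt n\,p_d(\sqrt n\,y)&=\phi(y)\left(1+\frac{y^4-6y^2+3}{4n}\right)+O(n^{-2}),\label{eq:exp1}\\
(1-\beta/n)_+^{(n-2)/2}&=e^{-\beta/2}\left(1+\frac{4\beta-\beta^2}{4n}\right)+O(n^{-2}).\label{eq:exp2}
\end{align}
By Lemma~\ref{lem:marginal}, the left side of~\eqref{eq:exp1} has Fourier transform $(1+\omega^2/n)^{-n/2}$. For $\omega^2\le n^{1/3}$, Taylor's theorem shows that this equals
\[
e^{-\omega^2/2}\left(1+\frac{\omega^4}{4n}+O\left(\frac{1+\omega^8}{n^2}\right)\right).
\]
For $\omega^2>n^{1/3}$, it is at most $(1+n^{-2/3})^{-n/4}(1+\omega^2/4)^{-1}$. Its integral over this range thus decays faster than any power of $n$, as does that of $e^{-\omega^2/2}(1+\omega^4)$. Fourier inversion gives~\eqref{eq:exp1}. In~\eqref{eq:exp2}, Taylor's theorem gives an error $O(e^{-\beta/2}(1+\beta^4)/n^2)$ for $\beta\le n^{1/3}$. For larger $\beta$, the left side and the main term are both $O(e^{-\beta/4})=O(n^{-2})$.

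Now put $\alpha=x^2/4$ and $\beta=\eps^2/x^2$. Theorem~\ref{thm:exact}, the two expansions, and~\eqref{eq:G} give
\begin{align*}
\delta_d(m\sqrt n)&=e^{\eps/2}\int_0^m\sqrt n\,p_d(\sqrt n\,x/2)\,(1-\beta/n)_+^{(n-2)/2}\,dx\\
&=\delta_G(m)+\frac1{4n}\int_0^m\delta_G'(x)\,(\alpha^2-6\alpha+3+4\beta-\beta^2)\,dx+O(n^{-2}).
\end{align*}
We have $x\alpha'=2\alpha$, $x\beta'=-2\beta$, and $x\delta_G''=(\beta-\alpha)\delta_G'$. The last integrand is therefore the derivative of $x\,\delta_G'(x)(3-\alpha-\beta)$, which vanishes as $x\downarrow0$.
\end{proof}

\subsection{Omitted Proofs From Upper Bound}\label{app:upper}
We keep the notation from the proof of Lemma~\ref{lem:upper}. Unless stated otherwise, integrals are over $r\in[0,2]$ and primes denote derivatives in $r$.

\begin{proof}[Proof of Claim~\ref{claim:large}]
Put $u_0=N_0+r$ and $t_0=2b-3>0$, so that $v=u_0-t_0$. Rescaling $h_\gamma$ does not change the sign of $J$, so we work with $h=v^{(d-1)/2}u_0^{-d/2}$. Let $w=vh/u_0$. Then $(vh)'=\frac n2h-\frac d2w$, so $J=\frac d2\int w-N_0w(0)$. We must show that
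\[
I:=\frac1{2N_0}\int\frac{w}{w(0)}>\frac1d .
\]
By Bernoulli's inequality,
\[
\frac{w}{w(0)}=\sqrt{\frac{N_0}{u_0}}\left(1+\frac{t_0r}{(n-b)u_0}\right)^{n/2}
\ge\sqrt{\frac{N_0}{u_0}}\left(1+\frac{nt_0}{2(n-b)}\cdot\frac r{u_0}\right).
\]
With $q=\sqrt{1+2/N_0}$, integration gives
\[
I\ge(q-1)+\frac{nt_0}{2(n-b)}\left(q+\frac1q-2\right).
\]
The two terms are bounded using
\[
q-1=\frac{2}{N_0+\sqrt{N_0(N_0+2)}}>\frac1{N_0+1/2},\qquad
q+\frac1q=\frac2{\sqrt{1-(N_0+1)^{-2}}}\ge2+\frac1{(N_0+1)^2}.
\]
Moreover, $N_0+1/2=d+t_0/2$, and
\[
(n-b)(N_0+1)^2=\big(d^2-(b-1)^2\big)(d+b-1)\le d^2(d+b-1)\le dn(d+t_0/2).
\]
Combining these bounds,
\[
I>\frac1{d+t_0/2}+\frac{t_0/2}{d(d+t_0/2)}=\frac1d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:small}]
Since $n\ge2$ and $t\ge0$, we have
\begin{equation}\label{eq:ranges}
t=2b-(3-s)\le2b,\qquad u\ge v\ge2-b+r,\qquad u\ge r+\frac{s+1}2 .
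\end{equation}
Let $h=h_\gamma$ for $\gamma=(d+s+\eta)/u$. Put $w=vh/u$ and $\zeta=t(b-r)/v$, so that $nt/v=t+\zeta$. Then
\begin{equation}\label{eq:w}
\frac{2uw'}{w}=\frac{nt}v-1-s-\eta=2b-4+\zeta-\eta .
\end{equation}
We also have $nh=(n+t+\zeta)w$ and $4v(2)h(2)=\int(2ruw)'$. Using~\eqref{eq:w} and $n+t-u=b-r$, we get
\[
4J=\int w\,\big[2b(1-r)+(2-r)\zeta+r\eta\big].
\]
Integration by parts gives $\int2(1-r)w=-\int r(2-r)w'$. A second use of~\eqref{eq:w} then yields
\begin{equation}\label{eq:split}
4J=s\int\frac{w}{u+s}\,r(r-1)+\int w\Lambda,
\end{equation}
where
\[
\Lambda=(2-r)\zeta\left(1-\frac{br}{2u}\right)+\frac{b(2-b)r(2-r)}u+\frac{sbr}{u+s}\left(1+\frac{(2-r)(r+b-1)}{2u}\right).
\]
We show that $\Lambda\ge0$ and that the first integral in~\eqref{eq:split} is positive.

\medskip
\underline{Step 1}: $\Lambda\ge0$. The factor $1-br/(2u)$ lies in $[0,1]$, since $b<2$ and $u\ge r$. The last parenthesis in $\Lambda$ is at least $1/2$. This is clear if $r+b\ge1$, and otherwise it follows from $(2-r)(1-r-b)\le2(1-b)\le u$. For $r\le b$ we have $\zeta\ge0$, so all three terms of $\Lambda$ are nonnegative.

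Suppose $r>b$. Then $u\ge v\ge2$, so $u/(u+s)\ge2/5$. Also $(2-b)r\ge2(r-b)$. Hence
\[
u\Lambda\ge\frac{sbr}5-(2-r)(r-b)\left(\frac{tu}v-2b\right).
\]
By~\eqref{eq:ranges}, $tu/v=t+t^2/v\le(1+b)t$. Since $1+b\ge2b^2/3$ on $[0,2]$,
\[
\frac{tu}v-2b\le2b^2-(1+b)(3-s)\le\frac{2sb^2}3 .
\]
Finally, $b(r-b)\le r^2/4$ and $r(2-r)\le1$. Therefore $u\Lambda\ge sbr/5-sbr/6\ge0$.

\medskip
\underline{Step 2}: the first integral is positive. Let $H=w/(u+s)$. By~\eqref{eq:eta}, $s+\eta\le2su/(u+s)$. Writing $r=1+x$ and using~\eqref{eq:w} and~\eqref{eq:ranges},
\[
-\frac{H'}H\le\frac1{2u}+\frac{s+1}{u+s}\le g(x):=\frac{1/2}{(s+3)/2+x}+\frac{s+1}{3(s+1)/2+x}.
\]
Both constants $(s+3)/2$ and $3(s+1)/2$ exceed $1$, and $g(0)=\frac1{s+3}+\frac23<1$. Thus, for $0<x<1$,
\[
g(x)+g(-x)\le\frac{2g(0)}{1-x^2}<\frac2{1-x^2}.
\]
Integrating from $0$ to $x$ gives $H(1-x)/H(1+x)<(1+x)/(1-x)$. Pairing the points $r=1\pm x$, we conclude that
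\[
\int_0^2H(r)\,r(r-1)\,dr=\int_0^1x\,\big[(1+x)H(1+x)-(1-x)H(1-x)\big]\,dx>0 .
\]
Since $s>0$, Equation~\eqref{eq:split} now gives $J>0$.
\end{proof}

\end{document}
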